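# Asymptotic Optimality of the Galerkin Alternating Projection Method in the Diffusive Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Galerkin Alternating Projection (GAP) scheme of Ceruti, Crouseilles and Einkemmer is a dynamical low-rank integrator designed to recover the diffusive limit of radiative transfer. We compare it with the best approximation of the same rank when the Knudsen number $\varepsilon$ is small. We treat periodic, spatially smooth problems in any dimension, with exact substeps and a rank equal to the number of angular modes of degree at most $N$. The limit density and the starting basis must satisfy explicit nondegeneracy conditions. The time steps are arbitrary below a bound independent of $\varepsilon$, except that the first one covers the initial layer. The error is then $O(\varepsilon^{N+1})$, with no time discretization term, even for ill-prepared data. Suppose in addition that $N\ge2$, that the datum has angular degree at most $N$, and that the best approximation error has exact order $\varepsilon^{N+1}$. Then, after a short transient and in the norm weighted by the scattering coefficient, the GAP error is at most $1+O(h^2+\varepsilon^2)$ times the best one, where $h$ is the largest step. For the homogeneous slab we also identify the leading error term. There, the diffusion limit can fail at every rank, and we give a condition on the starting basis that restores it.

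**Keywords.** Dynamical low-rank approximation, asymptotic-preserving methods, radiative transfer equation, best approximation, superconvergence

**MSC codes.** 65M15, 65M70, 35Q49, 65F55

## 1. Introduction

The radiative transfer equation (RTE) describes particles that stream and scatter in a background medium. Its unknown depends on both position and direction, so direct discretizations are costly. Dynamical low-rank approximation [10] lowers this cost by evolving a separated representation of rank $r$, typically with the projector-splitting integrator [14] or the basis-update and Galerkin integrator [4]. When the Knudsen number $\varepsilon$ is small, the solution approaches that of a diffusion equation [11]. A scheme that does the same with time steps independent of $\varepsilon$ is called asymptotic preserving (AP).

Several low-rank schemes have been studied from this point of view. Ding, Einkemmer and Li [6] analyzed a projector-splitting integrator with implicit substeps. AP schemes that advance the density by a separate equation were developed in [7, 8] and, more recently, in [12, 13]. Ceruti, Crouseilles and Einkemmer [3] introduced the GAP scheme, which only alternates an angular and a spatial update. Their Theorem 4.2 states that, for a homogeneous slab and $r\ge2$, the GAP solution tends to the diffusion solution. It is derived by a formal expansion and gives no rate.

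The AP property does not say how well the available rank is used, and general error bounds do not settle this question either. The robust estimates of [3, 4, 9, 15] involve the Lipschitz constant of the right-hand side, which is at least of order $\varepsilon^{-2}$ here. The quasi-optimality theorem of Koch and Lubich [10] has a constant that grows exponentially with the inverse of the $r$-th singular value, and that singular value vanishes with $\varepsilon$. The closest high-order result concerns a fixed basis. For the homogeneous slab with isotropic data, Chen and Hauck [5] proved that the Legendre ($P_N$) approximation has error $O(\varepsilon^{N+1})$ and density error $O(\varepsilon^{2N})$ after an initial layer.

In this paper, we show that GAP attains these orders and, more importantly, the best possible constant. Let $r$ be the number of angular modes of degree at most $N$. Under the nondegeneracy and step size assumptions (a)–(c) of Section 2.3, Theorem 4.2 bounds the error by $C\varepsilon^{N+1}$ for small $\varepsilon$. If also $N\ge2$, the datum has angular degree at most $N$, and the leading term of the best approximation error does not vanish, then Corollary 4.3 gives, after a short transient,
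$$
\|y^n-f(t_n)\|_\sigma\le\big(1+C(h^2+\varepsilon^2)\big)\inf_{\operatorname{rank}u\le r}\|u-f(t_n)\|_\sigma .
$$
Here $y^n$ is the GAP solution, $f$ is the exact solution, and the $L^2$ norm is weighted by the scattering coefficient $\sigma$. No method of rank $r$ can improve on the leading term. The $P_N$ method, which has the same rank, can miss it by an arbitrarily large factor. To our knowledge, no estimate of this kind was known for a low-rank kinetic solver. Some nondegeneracy is necessary: Proposition 2.1 shows that the conclusion of [3, Theorem 4.2] fails for suitable data at every rank.

The observation that the angular update generates the functions $1$ and $\mu$ is due to [3]. The grading of angular moments by powers of $\varepsilon$ is classical and underlies [5]. A similar grading determines the spectrum of flat kernel matrices [2]. Stalling of low-rank integrators under symmetry is known in other settings [1]. Our main step is to write the computed angular space as a graph over the low moments in graded variables. We then prove that this graph relaxes to the optimal one, however small the steps after the first may be.

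Section 2 describes the scheme and the assumptions. Section 3 analyzes the exact flow and the two substeps, and Section 4 proves asymptotic optimality. Section 5 treats the homogeneous slab, where we find the exact leading error and an AP theorem for arbitrary rank.

## 2. The Galerkin alternating projection scheme

### 2.1. Radiative transfer and its diffusive limit

Let $x\in\mathbb T^d$. The direction is $v\in\mathbb S^{d-1}$ if $d\ge2$, and $v=\mu\in[-1,1]$ if $d=1$. Let $\mathcal H$ be the real $L^2$ space in $v$ for the uniform probability measure. It is the orthogonal sum of the spaces $\mathcal H_m$ of spherical harmonics, or Legendre polynomials, of degree $m$. Multiplication by $v_i$ maps $\mathcal H_m$ into $\mathcal H_{m-1}\oplus\mathcal H_{m+1}$. On $[0,T]$ we consider
$$
\partial_tf=\mathcal Lf:=-\frac1\varepsilon\mathcal Af-\frac{\sigma}{\varepsilon^2}\mathcal Qf,\qquad \mathcal A=v\cdot\nabla_x,\qquad f(0)=f^{\rm in}.\tag{2.1}
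$$
The coefficient $\sigma(x)$ is smooth and positive. The operator $\mathcal Q$ equals $q_m$ times the identity on $\mathcal H_m$, where $q_0=0$ and the $q_m$ with $m\ge1$ are bounded above and below by positive constants. We set $\lambda=\min\sigma\cdot\inf_{m\ge1}q_m$. The case $d=1$, $\sigma=1$, $q_m=1$ for $m\ge1$ is the one studied in [3]. We call it the *model problem*.

For $s\in\mathbb Z$, let $\|\cdot\|_s$ be the norm of $H^s(\mathbb T^d;\mathcal H)$. We write $\|\cdot\|=\|\cdot\|_0$ and $\|u\|_\sigma=\|\sqrt\sigma u\|$. The datum $f^{\rm in}$ is independent of $\varepsilon$ and lies in all these spaces. The *spatial range* of $u$ is $\{\langle u,w\rangle_v:w\in\mathcal H\}$, and its *angular range* is defined in the same way. Their common dimension is the rank of $u$. The best approximation error is
$$
d_r(u)=\inf\{\|u-u'\|_\sigma:\operatorname{rank}u'\le r\}.
$$

Fix $N\ge1$, and put $\mathcal H_\le=\bigoplus_{m\le N}\mathcal H_m$, $\mathcal H_>=\mathcal H_\le^\perp$ and $r_N=\dim\mathcal H_\le$. Thus $r_N=N+1,\ 2N+1,\ (N+1)^2$ for $d=1,2,3$. For $m\le N$, let $\Pi_m$ be the projection onto $\mathcal H_m$. Let $\Pi_{N+1}=\Pi_>$ be the projection onto all of $\mathcal H_>$. We write $u_m=\Pi_mu$, $u_>=u_{N+1}$ and $u_\le=u-u_>$.

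Let $p\in\{0,\dots,N+1\}$ be the largest index with $f^{\rm in}_p\ne0$. So $p\le N$ means that the datum has angular degree at most $N$.

The leading terms of the moments are given by the operators
$$
T_0=I,\qquad T_m=-(q_m\sigma)^{-1}\Pi_m\mathcal AT_{m-1}\quad(1\le m\le N+1),\tag{2.2}
$$
acting on functions of $x$. Note that $T_m\xi$ takes values in $\mathcal H_m$. We set $\mathcal T_\le=\sum_{m\le N}T_m$ and $\mathcal T=\mathcal T_\le+T_{N+1}$. The diffusion limit is $\rho(t)=e^{t\mathcal D}\rho^{\rm in}$, where $\rho^{\rm in}=f_0^{\rm in}$ and
$$
\mathcal D=-\Pi_0\mathcal AT_1=q_1^{-1}\langle v_1^2\rangle_v\,\nabla\cdot(\sigma^{-1}\nabla).
$$
For the model problem, with $\varphi_m$ the normalized Legendre polynomials,
$$
T_m\xi=(-1)^m\kappa_m(\partial_x^m\xi)\varphi_m,\qquad \kappa_m=\prod_{j=1}^m\frac{j}{\sqrt{4j^2-1}},\qquad\mathcal D=\tfrac13\partial_x^2.\tag{2.3}
$$

### 2.2. The GAP scheme

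Let $0=t_0<t_1<\dots\le T$, $h_n=t_n-t_{n-1}$ and $h=\max_nh_n$. We denote by $P_X$ and $P_V$ the orthogonal projections onto a spatial subspace $X$ and an angular subspace $V$. The projection onto $X$ that is orthogonal for $\|\cdot\|_\sigma$ is denoted by $P_X^\sigma$. All spatial subspaces consist of smooth functions.

> **Algorithm 2.1 (GAP [3]).** Set $y^0=y(0)=f^{\rm in}$. For $n=1,2,\dots$:
>
> *L-step.* Solve $\partial_\tau\ell=P_{X_{n-1}}\mathcal L\ell$ with $\ell(0)=y^{n-1}$. Let $V_n$ be an $r$-dimensional space containing the angular range of $\ell(h_n)$.
>
> *K-step.* Solve $\partial_ty=P_{V_n}\mathcal Ly$ on $(t_{n-1},t_n]$ with $y(t_{n-1}^+)=P_{V_n}y^{n-1}$. Set $y^n=y(t_n)$, and let $X_n$ be an $r$-dimensional space containing its spatial range.

The *standard start* uses a given $r$-dimensional space $X_0$, independent of $\varepsilon$, with $f^{\rm in}\in X_0\otimes\mathcal H$. We also allow a *harmonic start*, which skips the first L-step and takes $V_1=\mathcal H_\le$. It requires no rank condition on $f^{\rm in}$.

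On a finite-dimensional space $X$, the L-step is the *reduced equation*
$$
\partial_\tau\ell=-\frac1\varepsilon\sum_iv_iA_i\ell-\frac1{\varepsilon^2}\sigma_X\mathcal Q\ell,\qquad A_i=P_X\partial_i|_X,\quad\sigma_X=P_X\sigma|_X.\tag{2.4}
$$
The $A_i$ are skew-symmetric, and $\sigma_X$ is symmetric with the same bounds as $\sigma$. Replacing $\partial_i,\sigma$ by $A_i,\sigma_X$ in the definitions above gives $T_m^X$, $\mathcal T_\le^X$, $\mathcal T^X$ and $\mathcal D_X$.

### 2.3. Assumptions

Throughout, $0<\varepsilon\le1/e$ and $\tau_\varepsilon=\varepsilon^2\log^2\varepsilon$. Hence $\varepsilon^2\le\tau_\varepsilon\le\varepsilon$, and $e^{-c\tau_\varepsilon/\varepsilon^2}=O(\varepsilon^k)$ for all $c,k>0$. We use the following assumptions.

**(a)** *Nondegenerate limit.* The function $\mathcal T_\le\rho(t)$ has rank $r_N$ for every $t\in[0,T]$. Its spatial range is denoted by $X(t)$.

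**(b)** *Nondegenerate start.* Either the harmonic start is used, or $\mathcal T_\le^{X_0}\rho^{\rm in}$ has rank $r_N$.

**(c)** *Time steps.* We have $h_1\ge\tau_\varepsilon$ and $h\le h_*$. The constant $h_*>0$ is independent of $\varepsilon$ and is fixed in Lemma 3.5. For the model problem, $h_*=T$.

For constant $\sigma$, it suffices to check (a) at $t=0$, because $e^{t\mathcal D}$ is injective and commutes with the $T_m$. For the model problem, (2.3) and the Vandermonde determinant show that (a) holds exactly when $\rho^{\rm in}$ has at least $N+1$ nonzero Fourier coefficients. For isotropic data satisfying (a), the choice $X_0=X(0)$ satisfies (b), since then $\mathcal T_\le^{X_0}\rho^{\rm in}=\mathcal T_\le\rho^{\rm in}$.

A condition on the start cannot be omitted.

**Proposition 2.1 (Failure of the diffusion limit).** *Consider the model problem with any $r\ge2$. Let $\rho^{\rm in},\xi_2,\dots,\xi_r$ be linearly independent, smooth, even functions, with $\rho^{\rm in}$ nonconstant, and let $f^{\rm in}=\rho^{\rm in}+\sum_{j=2}^r\xi_j\varphi_{2j-2}$. With the standard start, all GAP iterates have rank $r$, and $y^n\to\rho^{\rm in}\ne\rho(t_n)$ as $\varepsilon\to0$ for every $n\ge1$.*

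*Proof.* The ranges $X_0$ and $V_0$ of $f^{\rm in}$ consist of even functions. Thus $P_{X_0}\partial_x$ vanishes on $X_0$, and $P_{V_0}\mu$ vanishes on $V_0$. Both substeps reduce to $\partial_tu=-\varepsilon^{-2}(u-u_0)$, which preserves these ranges. Hence $y^n=\rho^{\rm in}+e^{-t_n/\varepsilon^2}(f^{\rm in}-\rho^{\rm in})$. ∎

In this example, the coefficient of $\mu$ in the expansion of the L-step used in [3] is zero.

## 3. Error analysis of the GAP substeps

Constants may depend on $\sigma,\mathcal Q,N,T,f^{\rm in},X_0$ and the Sobolev index. They never depend on $\varepsilon$ or on the time grid.

We grade the moments with $\Lambda=\sum_{m=0}^{N+1}\varepsilon^m\Pi_m$ and write
$$
g=\Lambda^{-1}f,\qquad z=\Lambda^{-1}y,\qquad\widetilde{\mathcal L}=\Lambda^{-1}\mathcal L\Lambda .
$$
Then
$$
\begin{aligned}
(\widetilde{\mathcal L}u)_0&=-\Pi_0\mathcal Au_1,\\
(\widetilde{\mathcal L}u)_m&=-\varepsilon^{-2}(q_m\sigma u_m+\Pi_m\mathcal Au_{m-1})-\Pi_m\mathcal Au_{m+1}\qquad(1\le m\le N),\\
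(\widetilde{\mathcal L}u)_>&=-\varepsilon^{-2}(\sigma\mathcal Qu_>+\Pi_>\mathcal Au_N)-\varepsilon^{-1}\Pi_>\mathcal Au_>.
\end{aligned}\tag{3.1}
$$
In particular,
$$
\|\widetilde{\mathcal L}u\|_s\le C\varepsilon^{-2}\|u\|_{s+1},\qquad\|(\widetilde{\mathcal L}u)_\le\|_s\le C\varepsilon^{-2}\|u_\le\|_{s+1}+C\|u_>\|_{s+1}.\tag{3.2}
$$

### 3.1. The exact flow

Let $S(t)=e^{t\mathcal L}$. We begin with a stability estimate that does not depend on the angular spaces.

**Lemma 3.1 (Stability).** *For $s\ge0$ and any spaces $V_n$, we have $\|y(t)\|_s\le C\|f^{\rm in}\|_s$, with $C=1$ for $s=0$. For every $s\in\mathbb Z$ and $t\ge0$, we have $\|S(t)u\|_s\le C\|u\|_s$.*

*Proof.* Let $u$ take values in $V$ and solve $\partial_tu=P_V\mathcal Lu$, where $V=\mathcal H$ is allowed. Put $w=\mathcal Q^{1/2}u$. Since $\mathcal A$ is skew-symmetric, the Leibniz rule and Young's inequality give
$$
\frac{\varepsilon^2}2\frac{d}{dt}\|\partial^\alpha u\|^2=-\langle\partial^\alpha(\sigma w),\partial^\alpha w\rangle\le-\frac{\min\sigma}2\|\partial^\alpha w\|^2+C\sum_{|\alpha'|<|\alpha|}\|\partial^{\alpha'}w\|^2 .
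$$
For a small $\vartheta>0$ depending only on $s$ and $\sigma$, the quantity $\sum_{|\alpha|\le s}\vartheta^{|\alpha|}\|\partial^\alpha u\|^2$ is therefore nonincreasing. Angular projections do not increase it either. This proves the claims for $s\ge0$. The adjoint of $\mathcal L$ is obtained by changing the sign of $\mathcal A$, so negative indices follow by duality. ∎

**Lemma 3.2 (Transfer between moments).** *Let $c=\lambda/4$. For $0\le m,j\le N+1$, $s\in\mathbb Z$ and $t\ge0$,*
$$
\|\Pi_mS(t)\Pi_ju\|_s\le C\big(\varepsilon^{m+j}+\varepsilon^{|m-j|}e^{-ct/\varepsilon^2}\big)\|u\|_{s+3N+3}.\tag{3.3}
$$

*Proof.* We first show that every solution $u(t)$ of $\partial_tu=\mathcal Lu$ satisfies, for every integer $k\ge0$,
$$
\|u_m(t)\|_s\le C\Big(e^{-ct/\varepsilon^2}\sum_j\varepsilon^{|m-j|}\|u_j(0)\|_{s+k}+\varepsilon^m\sup_{\tau\le t}\|u_0(\tau)\|_{s+k}+\varepsilon^k\|u(0)\|_{s+k}\Big).\tag{3.4}
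$$
This is trivial for $m=0$, and for $k=0$ it is Lemma 3.1. On $\mathcal H_0^\perp$, the multiplier $e^{-\tau\sigma\mathcal Q}$ has norm at most $Ce^{-\lambda\tau/2}$ in each Sobolev space. Indeed, its derivatives in $x$ only produce powers of $\tau$. For $m\ge1$, variation of constants therefore gives
$$
\|u_m(t)\|_s\le Ce^{-2ct/\varepsilon^2}\|u_m(0)\|_s+\frac C\varepsilon\int_0^te^{-2c(t-\tau)/\varepsilon^2}\sum_{|m'-m|\le1}\|u_{m'}(\tau)\|_{s+1}\,d\tau .
$$
Insert (3.4) for $k$. The integral produces a factor $\varepsilon^2$. Since $\varepsilon^{1+|m'-j|}\le\varepsilon^{|m-j|}$ and $\varepsilon^{1+m'}\le\varepsilon^m$, we obtain (3.4) for $k+1$.

Taking isotropic data and $k=N+1$ gives $\|\Pi_mS(t)\Pi_0u\|_s\le C\varepsilon^m\|u\|_{s+N+1}$ for all $s\in\mathbb Z$. The same holds for $S(t)^*$, so duality yields
$$
\|\Pi_0S(t)\Pi_ju\|_s\le C\varepsilon^j\|u\|_{s+N+1}.
$$
Using this in (3.4) with $u(0)=\Pi_ju$ and $k=2N+2$ proves (3.3). ∎

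**Lemma 3.3 (Diffusive profile).** *For $t\le T$, we have $\|g(t)\|_s\le C(1+\varepsilon^{-p}e^{-ct/\varepsilon^2})$. For $\tau_\varepsilon\le t\le T$,*
$$
\|\partial_tg(t)\|_s\le C,\qquad\|g(t)-\mathcal T\rho(t)\|_s\le C\varepsilon .
$$

*Proof.* The first bound follows from (3.3) and $|m-j|-m\ge-j$. With (3.1), it shows that $\partial_tf_0=O(1)$ on $[\tau_\varepsilon/2,T]$. The function $\partial_tf$ solves the same equation as $f$ and is $O(\varepsilon^{-2})$. Apply (3.4) to it, starting at $\tau_\varepsilon/2$ and with $k=N+3$. This gives $\partial_tf_m=O(\varepsilon^m)$ for $t\ge\tau_\varepsilon$.

For these times, (3.1) now implies $g_m=T_mg_0+O(\varepsilon^2)$ for $m\le N$, and $g_>=T_{N+1}g_0+O(\varepsilon)$. In particular, $\partial_tg_0=\mathcal Dg_0+O(\varepsilon^2)$. By (3.3), $\|f_1(t)\|_s\le C(\varepsilon+e^{-ct/\varepsilon^2})$. Hence
$$
\|g_0(\tau_\varepsilon)-\rho(\tau_\varepsilon)\|_s\le C\tau_\varepsilon+\frac C\varepsilon\int_0^{\tau_\varepsilon}\|f_1\|_{s+1}\,dt\le C\varepsilon .
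$$
The operators $e^{t\mathcal D}$, $t\le T$, are uniformly bounded on $H^s$. Thus $g_0-\rho=O(\varepsilon)$ on $[\tau_\varepsilon,T]$. ∎

The proofs of Lemmas 3.2 and 3.3 also apply to the reduced equation (2.4). All norms are then replaced by $\|\cdot\|$, the flow is a contraction, and we take $p=N+1$. The constants depend on $X$ only through $\max_i\|A_i\|$, and on the initial value only through its norm.

### 3.2. The K-step

For a linear map $E:\mathcal H_\le\to\mathcal H_>$, define the graph space
$$
\mathcal V(E)=\{\Lambda(w+Ew):w\in\mathcal H_\le\}.
$$
The function $\Lambda u$ takes values in $\mathcal V(E)$ exactly when $u_>=Eu_\le$. If $\|E\|\le M$ and $V\supset\mathcal V(E)$, then
$$
\|(I-P_V)\Lambda u\|_s\le\varepsilon^{N+1}\|u_>-Eu_\le\|_s\le(1+M)\varepsilon^{N+1}\|u\|_s.\tag{3.5}
$$
If $R$ takes values in $\mathcal V(E)^\perp$, then $\Lambda R_\le=-\varepsilon^{N+1}E^*R_>$. Consequently,
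$$
\|R_j\|_s\le(1+M)\varepsilon^{N+1-j}\|R\|_s\qquad(0\le j\le N+1).\tag{3.6}
$$

Put $\theta_j=\min\{1,h_j/\varepsilon^2\}$. From now on, $C_*$ and $O_*$ denote bounds that may also depend on the numbers $M,M'$ in the next lemma, but not on $n$.

**Lemma 3.4 (A sequence of K-steps).** *Let $h_1\ge\tau_\varepsilon$ and $\|E_j\|\le M$ for $1\le j\le n$. Assume one of the following:*

*(I) $V_j=\mathcal V(E_j)$ for $1\le j\le n$, and $\|E_j-E_{j-1}\|\le M'\theta_j$ for $2\le j\le n$;*

*(II) $\sigma$ is constant, and $V_j\supset\mathcal V(E_j)$ and $h_j\ge\tau_\varepsilon$ for $1\le j\le n$.*

*Let $\varepsilon$ be small enough, depending on $M$. Then, for $\tau_\varepsilon\le t\le t_n$, $s\ge0$ and $0\le m\le N$,*
$$
\|z(t)\|_s\le C_*,\qquad\|z_m(t)-g_m(t)\|_s\le C_*\big(\varepsilon^{2N}+\varepsilon^{2N+2-p}+\varepsilon^{2N+2-2m}\big).\tag{3.7}
$$
*In particular,*
$$
\|z_\le(t)-g_\le(t)\|_s\le C_*\varepsilon^2,\qquad\|(\widetilde{\mathcal L}z(t))_\le\|\le C_*.\tag{3.8}
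$$
*In case (I), also $\|z_\le(t_j)-z_\le(t_{j-1})\|\le C_*h_j$ for $2\le j\le n$.*

*Proof.* Let $G_s(t)=\|z(t)\|_s$. On step $j$, introduce the residual and the jump
$$
R=\partial_ty-\mathcal Ly=-(I-P_{V_j})\mathcal Ly,\qquad J_j=-(I-P_{V_j})y^{j-1}.
$$
Both take values in $\mathcal V(E_j)^\perp$. By (3.2) and (3.5),
$$
\|R\|_s\le C_*\varepsilon^{N-1}G_{s+1},\qquad\|J_j\|_s\le C_*\theta_j\varepsilon^{N+1}G_s(t_{j-1}).\tag{3.9}
$$
For the jump, either $\theta_j=1$, or we are in case (I) and $z_>-E_jz_\le=(E_{j-1}-E_j)z_\le$ at time $t_{j-1}$.

Combining (3.3) and (3.6) gives
$$
\|\Pi_mS(t)R\|_s\le C_*\big(\varepsilon^{N+1+m}+\varepsilon^{N+1-m}e^{-ct/\varepsilon^2}\big)\|R\|_{s+3N+3},
$$
and the same bound holds for $J_j$. Consider the measure $d\mathfrak m=d\tau+\varepsilon^2\sum_j\theta_j\delta_{t_{j-1}}$. It gives mass at most $3\varepsilon^2$ to each interval of length $\varepsilon^2$. Duhamel's formula and (3.9) yield
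$$
\|z_m(t)-g_m(t)\|_s\le C_*\int_{[0,t)}\big(\varepsilon^{2N}+\varepsilon^{2N-2m}e^{-c(t-\tau)/\varepsilon^2}\big)G_{s+3N+4}(\tau)\,d\mathfrak m(\tau).
$$

Put $\beta_b(t)=b+\varepsilon^{-p}e^{-ct/(2\varepsilon^2)}$. Suppose that, for some $b\ge1$, we have $G_s\le C_*\beta_b$ for every $s$. By Lemma 3.1, this is true for $b=\varepsilon^{-N-1}$. Since $\beta_b(\tau)\le e^{c(t-\tau)/(2\varepsilon^2)}\beta_b(t)$ for $\tau\le t$, we get
$$
\|z_m(t)-g_m(t)\|_s\le C_*\big(\varepsilon^{2N}b+\varepsilon^{2N+2-p}+\varepsilon^{2N+2-2m}\beta_b(t)\big).\tag{3.10}
$$
For $m\le N$, the right-hand side is at most $C_*\varepsilon^2\beta_b(t)$. Lemma 3.3 then gives $\|z_\le\|_s\le C_*\beta_{b'}$ with $b'=1+\varepsilon^2b$. We claim that $G_s\le C_*\beta_{b'}$ as well. In case (I), this follows from $z_>=E_jz_\le$.

In case (II), let $W=\mathcal V(E_j)$, $\zeta=(I-P_W)y$ and $Z_s=\varepsilon^{-N-1}\|\zeta\|_s$ on step $j$. By (3.5), $Z_s\le C_*G_s$. By (3.6), $\|(\Lambda^{-1}\zeta)_\le\|_s\le C_*\varepsilon^2Z_s$. Therefore
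$$
\|\Lambda^{-1}P_Wy\|_s\le C_*(\|z_\le\|_s+\varepsilon^2G_s)\le C_*\beta_{b'},\qquad G_s\le C_*\beta_{b'}+Z_s .
$$
Since $\zeta$ takes values in $V_j\cap W^\perp$,
$$
\tfrac12\tfrac d{dt}\|\zeta\|_s^2=\langle\mathcal L\zeta,\zeta\rangle_s+\langle(I-P_W)\mathcal LP_Wy,\zeta\rangle_s .
$$
The first term is at most $-\lambda\|\zeta\|_s^2/(2\varepsilon^2)$, because $\sigma$ is constant and $\|\zeta_0\|_s\le C_*\varepsilon^{N+1}\|\zeta\|_s$. The second is estimated by (3.2) and (3.5). Also, $Z_s(t_{j-1}^+)\le C_*G_s(t_{j-1})$ by (3.5). Gronwall's inequality gives
$$
G_s(t)\le C_*e^{-\lambda(t-t_{j-1})/(2\varepsilon^2)}G_s(t_{j-1})+C_*\beta_{b'}(t).
$$
At $t=t_j$ the first term is bounded, since $h_j\ge\tau_\varepsilon$ and $G_s\le C\varepsilon^{-N-1}$. Hence $G_s(t_j)\le C_*\beta_{b'}(t_j)$ uniformly in $j$, and this also holds for $j=0$. Substituting back proves the claim.

After $N+1$ repetitions, $b$ is bounded independently of $\varepsilon$. Then (3.10) gives (3.7). The estimates (3.8) follow from (3.7), (3.2) and Lemma 3.3.

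Finally, for $j\ge2$, (3.6) and (3.9) give $\|(\Lambda^{-1}J_j)_\le\|\le C_*\varepsilon^2\theta_j\le C_*h_j$ and $\|(\Lambda^{-1}R)_\le\|\le C_*$. Since $\partial_tz=\widetilde{\mathcal L}z+\Lambda^{-1}R$, the last assertion follows from (3.8). ∎

### 3.3. The L-step

For $u$ with values in $\mathcal H_\le$, define $Uw=\langle u,w\rangle_v$ on $\mathcal H_\le$, and let $s_{\min}(u)=\min_{\|w\|=1}\|Uw\|$. This quantity is $1$-Lipschitz in $u$. It is positive exactly when $u$ has rank $r_N$. We use three elementary facts.

**(F1)** For every linear map $B:\mathcal H_\le\to\mathcal H$, we have $\|Bu\|\ge s_{\min}(u)\|B\|$. Indeed, $\langle Bu,w\rangle_v=UB^*w$.

**(F2)** Let $\gamma\in X\otimes\mathcal H$ with $\dim X=r_N$ and $s_{\min}(\gamma_\le)>0$. Then $\gamma_>=E\gamma_\le$ for a unique $E$, with $\|E\|\le\|\gamma_>\|/s_{\min}(\gamma_\le)$, and the angular range of $\Lambda\gamma$ is $\mathcal V(E)$. To see this, expand $\gamma$ in a basis of $X$. The low parts of the coefficients form a basis of $\mathcal H_\le$, which defines $E$.

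**(F3)** If $s_{\min}(u)>0$ and $X$ is the spatial range of $u$, then $\|A_i\|\le\|u\|_1/s_{\min}(u)$. Moreover, $P_X^\sigma=U(U^*\sigma U)^{-1}U^*\sigma$ is Lipschitz in $u$ on bounded sets where $s_{\min}$ is bounded away from zero.

Assume (a) and (b) from now on. The target of the L-step will be
$$
\bar g(t)=P^\sigma_{X(t)}T_{N+1}\rho(t),
$$
which is Lipschitz in $t$ by (F3). We fix three constants:

- $\nu>0$ is a lower bound for $s_{\min}(\mathcal T_\le\rho(t))$ on $[0,T]$ and, for the standard start, for $s_{\min}(\mathcal T_\le^{X_0}\rho^{\rm in})$.
- $\bar b$ is an upper bound for $\nu+\|\mathcal T_\le\rho(t)\|_1$ and for $\|\bar g(t)\|$ on $[0,T]$.
- $a\ge8\bar b/\nu$ is chosen so that, for the standard start, the matrices of $X_0$ satisfy $\|A_i\|\le a$.

In the situation of Lemma 3.4, and for $\varepsilon$ small depending on $M,M'$, Lemma 3.3 and (3.8) give the following at time $t_n$:
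$$
\|z_\le-\mathcal T_\le\rho\|_1\le C_*\varepsilon,\qquad s_{\min}(z_\le)\ge\nu/2,\qquad\|z_\le\|_1\le\bar b.\tag{3.11}
$$
By (3.1) and (3.8), we also have
$$
q_m\sigma z_m+\Pi_m\mathcal Az_{m-1}=O_*(\varepsilon^2)\qquad(1\le m\le N).\tag{3.12}
$$

**Lemma 3.5 (A long L-step).** *There are $h_*,\nu_*,M_0>0$, independent of $M$ and $M'$, such that the following holds for small $\varepsilon$. Let $\ell$ solve (2.4) on a space $X$ with $\|A_i\|\le a$. Suppose that $\|\ell(0)\|\le\|f^{\rm in}\|$ and that $\xi=\Pi_0\ell(0)$ satisfies $s_{\min}(\mathcal T_\le^X\xi)\ge\nu/4$. If $\tau_\varepsilon\le\tau\le h_*$, then $\gamma=\Lambda^{-1}\ell(\tau)$ satisfies*
$$
\gamma=\mathcal T^Xe^{\tau\mathcal D_X}\xi+O(\varepsilon),\qquad s_{\min}(\gamma_\le)\ge\nu_*.\tag{3.13}
$$
*The angular range of $\ell(\tau)$ contains a space $\mathcal V(E)$ with $\|E\|\le M_0$, and equals it if $\dim X=r_N$. For the model problem, one may take $h_*=T$.*

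*Proof.* The expansion is Lemma 3.3 for the reduced equation. We have $\|\mathcal T_\le^X(e^{\tau\mathcal D_X}-I)\xi\|\le C\tau$, so the lower bound holds when $h_*$ is small enough.

In the model problem, $\mathcal D_X=A_1^2/3$ commutes with $\mathcal T_\le^X$. Hence $s_{\min}(\mathcal T_\le^Xe^{\tau\mathcal D_X}\xi)\ge e^{-a^2T/3}\nu/4$ for all $\tau\le T$.

Finally, let $Y$ be the spatial range of $\gamma_\le$, and apply (F2) to $P_Y\gamma$. The angular range of $P_Y\ell(\tau)$ is contained in that of $\ell(\tau)$, and $Y=X$ if $\dim X=r_N$. ∎

A short step does not reach equilibrium. The next lemma shows that it still contracts towards $\bar g$.

**Lemma 3.6 (An arbitrary L-step).** *Let $r=r_N$, assume case (I) of Lemma 3.4 up to $t_n$, and let $\varepsilon$ be small depending on $M,M'$. Then $X=X_n$ is the spatial range of $z_\le(t_n)$, its matrices satisfy $\|A_i\|\le a$, and*
$$
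\mathcal T_\le^Xz_0(t_n)=z_\le(t_n)+O_*(\varepsilon^2).\tag{3.14}
$$
*Let $\ell$ be the L-step starting from $y^n$, and put $\gamma=\Lambda^{-1}\ell$ and $\omega(\tau)=e^{-\lambda\tau/\varepsilon^2}$. Then*
$$
\|\gamma_\le(\tau)-\gamma_\le(0)\|\le C_*\tau,\tag{3.15}
$$
$$
\|\gamma_>(\tau)-\bar g(t_n)\|\le\omega(\tau)\|\gamma_>(0)-\bar g(t_n)\|+C_*(1-\omega(\tau))(\tau+\varepsilon).\tag{3.16}
$$

*Proof.* The statements about $X$ follow from (3.11) and (F3). Write $P=P_X$. Applying $P$ to (3.12) and using induction on $m$ gives (3.14).

By (3.2), (3.7) and (3.8), we have $\partial_\tau\ell_j(0)=O_*(\varepsilon^j)$ for $j\le N$, and $\partial_\tau\ell_>(0)=O_*(\varepsilon^{N-1})$. The reduced version of (3.3), applied to $\partial_\tau\ell$, gives for $m\le N$
$$
\|\partial_\tau\ell_m(\tau)\|\le C_*\Big(\sum_{j\le N}\varepsilon^{|m-j|+j}+\varepsilon^{N+1-m}\varepsilon^{N-1}\Big)\le C_*\varepsilon^m .
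$$
This proves (3.15).

On $L^2(\mathbb T^d;\mathcal H_>)$, consider the bounded operator
$$
\mathcal B=P(\sigma\mathcal Q+\varepsilon\Pi_>\mathcal A)P+\lambda(I-P),
$$
which satisfies $\langle\mathcal Bu,u\rangle\ge\lambda\|u\|^2$. With $\bar g=\bar g(t_n)$, the last line of (3.1) gives
$$
\varepsilon^2\partial_\tau(\gamma_>-\bar g)+\mathcal B(\gamma_>-\bar g)=-P\Pi_>\mathcal A\gamma_N-\mathcal B\bar g.\tag{3.17}
$$
By (3.11) and (F3), $\bar g=P_X^\sigma T_{N+1}\rho(t_n)+O_*(\varepsilon)$. Since $P\sigma P_X^\sigma=P\sigma$, definition (2.2) gives
$$
\mathcal B\bar g=-P\Pi_>\mathcal AT_N\rho(t_n)+O_*(\varepsilon).
$$
On the other hand, (3.11), (3.15) and $\|A_i\|\le a$ give
$$
P\Pi_>\mathcal A\gamma_N(\tau)=P\Pi_>\mathcal AT_N\rho(t_n)+O_*(\tau+\varepsilon).
$$
The right-hand side of (3.17) is thus $O_*(\tau+\varepsilon)$. Variation of constants yields (3.16). ∎

## 4. Asymptotic optimality for radiative transfer

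We first determine the accuracy that rank $r=r_N$ permits. Set
$$
\delta(t)=\|T_{N+1}\rho(t)-\bar g(t)\|_\sigma .
$$

**Lemma 4.1 (Best approximation error).** *Assume (a), and let $\varepsilon$ be small and $\tau_\varepsilon\le t\le T$. Let $Y$ be the spatial range of $g_\le(t)$, and put $\Gamma=(I-P_Y^\sigma)g_>(t)$. Then*
$$
(1-C\varepsilon^2)\,\varepsilon^{2N+2}\|\Gamma\|_\sigma^2\le d_r(f(t))^2\le\varepsilon^{2N+2}\|\Gamma\|_\sigma^2 .
$$
*In particular, $d_r(f(t))=\varepsilon^{N+1}(\delta(t)+O(\varepsilon))$.*

*Proof.* The upper bound is the error of $P_Y^\sigma f$. By Lemma 3.3, $s_{\min}(f_\le)\ge\varepsilon^N\nu/2$ and $\|f_>\|\le C\varepsilon^{N+1}$. Thus (F2) gives $f_>=Bf_\le+\varepsilon^{N+1}\Gamma$ with $\|B\|\le C\varepsilon$.

For a function $u$, write $\hat u\xi=\int\sigma u\xi\,dx\in\mathcal H$. Young's inequality gives
$$
\|\hat f\xi\|^2=\|\hat f_\le\xi\|^2+\|B\hat f_\le\xi+\varepsilon^{N+1}\hat\Gamma\xi\|^2\ge\tfrac12\|\hat f_\le\xi\|^2+(1-2\|B\|^2)\varepsilon^{2N+2}\|\hat\Gamma\xi\|^2 .
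$$
In $L^2(\sigma\,dx)$, the two quadratic forms on the right are supported on $Y$ and on its orthogonal complement, respectively. The first has $r$ eigenvalues bounded below by a positive multiple of $\varepsilon^{2N}$. All eigenvalues of the second are $O(\varepsilon^{2N+2})$.

By the Schmidt–Eckart–Young theorem, $d_r(f)^2$ is the sum of the eigenvalues of $\hat f^*\hat f$ after the first $r$. By the min–max principle, this sum is at least the trace of the second form. That is the lower bound. The last statement follows from Lemma 3.3 and (F3). ∎

We can now prove the main result.

**Theorem 4.2 (GAP error in the diffusive regime).** *Let $N\ge1$ and $r=r_N$, and assume (a)–(c). There are $\varepsilon_0,C>0$, independent of the time grid, such that the following holds for $\varepsilon\le\varepsilon_0$. Every iterate $y^n$ with $n\ge1$ has rank $r$, and the error $e^n=y^n-f(t_n)$ satisfies*
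$$
\|e^n\|\le C\varepsilon^{N+1},\qquad\|\Pi_0e^n\|\le C\big(\varepsilon^{2N}+\varepsilon^{2N+2-p}\big).\tag{4.1}
$$
*If $t_n\ge t_1+\tau_\varepsilon$, then*
$$
\|e^n\|_\sigma^2\le d_r(f(t_n))^2+\|\Pi_0e^n\|_\sigma^2+C\varepsilon^{2N+2}(h^2+\varepsilon^2).\tag{4.2}
$$

*Proof.* Let $\eta_n=\|z_>(t_n)-\bar g(t_n)\|$. By (3.1), there is a constant $C_0$ such that $P_X\widetilde{\mathcal L}$ has norm at most $C_0\varepsilon^{-2}$ on $X\otimes\mathcal H$ whenever $\|A_i\|\le a$. Define, in this order,
$$
K=(M_0+1)\bar b,\qquad M=\max\Big\{M_0,\frac{4(K+\bar b)}\nu\Big\},\qquad M'=\max\Big\{2M,\frac{2C_0e^{C_0}(1+M)^2\bar b}\nu\Big\}.
$$
These choices fix the constants $C_*$, and $\varepsilon_0$ is chosen last. We show by induction that case (I) of Lemma 3.4 holds up to $t_n$ and that $\eta_n\le K$.

For $n=1$, the harmonic start has $E_1=0$. For the standard start, Lemma 3.5 gives $\|E_1\|\le M_0$. In both cases, (3.11) yields $\eta_1\le M_0\bar b+\bar b=K$.

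Assume the statement for $n$. Let $\gamma$ be as in Lemma 3.6, and put $\tau=h_{n+1}$.

*Bound for the new graph.* If $\tau\ge\tau_\varepsilon$, then (3.11) and (3.14) allow us to apply Lemma 3.5. It gives $V_{n+1}=\mathcal V(E_{n+1})$ with $\|E_{n+1}\|\le M_0$.

If $\tau<\tau_\varepsilon$, then $\tau\le\varepsilon$. For small $\varepsilon$, (3.15) and (3.16) give $s_{\min}(\gamma_\le(\tau))\ge\nu/4$ and $\|\gamma_>(\tau)\|\le K+\bar b$. By (F2), $V_{n+1}=\mathcal V(E_{n+1})$ with $\|E_{n+1}\|\le M$.

*Bound for its increment.* If $\tau\ge\varepsilon^2$, we use $\|E_{n+1}-E_n\|\le2M$. Otherwise,
$$
\|\gamma(\tau)-\gamma(0)\|\le C_0e^{C_0}\theta_{n+1}(1+M)\bar b,
$$
and
$$
(E_{n+1}-E_n)\gamma_\le(0)=\gamma_>(\tau)-\gamma_>(0)-E_{n+1}\big(\gamma_\le(\tau)-\gamma_\le(0)\big).
$$
By (F1) and (3.11), $\|E_{n+1}-E_n\|\le M'\theta_{n+1}$. Thus case (I) holds up to $t_{n+1}$.

*Bound for $\eta_{n+1}$.* The last assertion of Lemma 3.4 and (3.15) give
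$$
z_>(t_{n+1})=\gamma_>(\tau)+E_{n+1}\big(z_\le(t_{n+1})-\gamma_\le(\tau)\big)=\gamma_>(\tau)+O_*(\tau).
$$
The function $\bar g$ is Lipschitz, and $\tau\le C(1-\omega(\tau))(\tau+\varepsilon^2)$ because $1-e^{-x}\ge x/(1+x)$ for $x\ge0$. Hence (3.16) implies
$$
\eta_{n+1}\le\omega(\tau)\eta_n+C_*(1-\omega(\tau))(\tau+\varepsilon).\tag{4.3}
$$
For $\tau<\tau_\varepsilon$ and small $\varepsilon$, this gives $\eta_{n+1}\le K$. For $\tau\ge\tau_\varepsilon$, the same bound follows from $\|E_{n+1}\|\le M_0$. This completes the induction.

The rank statement now follows from (3.11), and (4.1) follows from (3.7). Since $p\le N+1$, estimate (3.7) also gives
$$
\|\Pi_me^n\|\le C\varepsilon^{N+2}\qquad(1\le m\le N).\tag{4.4}
$$

It remains to estimate the last block. Iterating (4.3) yields
$$
\eta_n\le Ke^{-\lambda(t_n-t_1)/\varepsilon^2}+C(h+\varepsilon).
$$
Hence $\eta_n\le C(h+\varepsilon)$ when $t_n\ge t_1+\tau_\varepsilon$. Let $X=X_n$, and let $Y,\Gamma$ be as in Lemma 4.1 at time $t_n$. By (3.8), (3.11), Lemma 3.3 and (F3),
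$$
\|P_X^\sigma-P_Y^\sigma\|\le C\varepsilon^2,\qquad\|P_X^\sigma g_>-\bar g\|\le C\varepsilon .
$$
Since $z_>\in X\otimes\mathcal H$, orthogonality gives
$$
\|z_>-g_>\|_\sigma^2=\|z_>-P_X^\sigma g_>\|_\sigma^2+\|(I-P_X^\sigma)g_>\|_\sigma^2\le\|\Gamma\|_\sigma^2+C(h^2+\varepsilon^2).
$$
Multiply by $\varepsilon^{2N+2}$, use Lemma 4.1, and add the contributions of the blocks $0,\dots,N$ using (4.4). This proves (4.2). ∎

Together with Lemma 3.3, the theorem gives the AP property in the form $\|y^n-\rho(t_n)\|\le C\varepsilon$. It also gives the following comparison with the truncated singular value decomposition.

**Corollary 4.3 (Asymptotic optimality).** *In the setting of Theorem 4.2, suppose that $\delta>0$ on $[0,T]$. For small $\varepsilon$ and all $n\ge1$,*
$$
\|y^n-f(t_n)\|_\sigma\le C\,d_r(f(t_n)).
$$
*If moreover $N\ge2$, $p\le N$ and $t_n\ge t_1+\tau_\varepsilon$, then*
$$
d_r(f(t_n))\le\|y^n-f(t_n)\|_\sigma\le\big(1+C(h^2+\varepsilon^2)\big)\,d_r(f(t_n)).
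$$

*Proof.* By Lemma 4.1, $d_r(f(t_n))$ is bounded below by a positive multiple of $\varepsilon^{N+1}$. The first claim therefore follows from (4.1). Under the additional conditions, (4.1) gives $\|\Pi_0e^n\|\le C\varepsilon^{N+2}$, and the second claim follows from (4.2). ∎

**Remark 4.4.** The scheme uses unweighted projections, yet it is optimal in the norm weighted by $\sigma$. The weight comes from the collision term in (3.17). For the model problem the two norms coincide, and $\delta>0$ holds exactly when $\rho^{\rm in}$ has at least $r+1$ nonzero Fourier coefficients.

## 5. The homogeneous slab

In this section we consider the model problem, for which $h_*=T$.

### 5.1. The leading error term

Let $r=N+1$ and assume (a). Let $\pi_t$ be the monic real polynomial of degree $r$ that minimizes $\|\pi(\partial_x)\rho(t)\|$. It is the Lanczos polynomial of $\partial_x$ with starting vector $\rho(t)$. By (2.3),
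$$
\delta(t)=\kappa_r\|\pi_t(\partial_x)\rho(t)\|.
$$
GAP uses this polynomial with a delay of one step.

**Theorem 5.1 (Exact leading error).** *Consider the model problem in the setting of Theorem 4.2, with $r\ge3$ and $p\le r-1$. If $n\ge2$ and $h_n\ge\tau_\varepsilon$, then*
$$
y^n-f(t_n)=-(-\varepsilon)^r\kappa_r\big(\pi_{t_{n-1}}(\partial_x)\rho(t_n)\big)\varphi_r+O(\varepsilon^{r+1})\qquad\text{in }L^2 .
$$

*Proof.* By (4.1) and (4.4), the blocks of degree at most $N$ contribute $O(\varepsilon^{r+1})$. Write $\pi_{t_{n-1}}(\zeta)=\zeta^r+\sum_{m<r}a_m\zeta^m$, and define
$$
\hat E\varphi_m=(-1)^{r-m+1}\frac{\kappa_r}{\kappa_m}a_m\varphi_r\qquad(m<r).
$$
By (2.3), every smooth $\xi$ satisfies
$$
T_r\xi-\hat E\mathcal T_\le\xi=(-1)^r\kappa_r\big(\pi_{t_{n-1}}(\partial_x)\xi\big)\varphi_r.\tag{5.1}
$$
The minimizing property of $\pi_{t_{n-1}}$ then gives $\hat E\mathcal T_\le\rho(t_{n-1})=\bar g(t_{n-1})$.

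Let $X=X_{n-1}$ and $\xi=z_0(t_{n-1})$. By (3.11), (3.14) and (F3),
$$
\mathcal T_\le^X\xi=\mathcal T_\le\rho(t_{n-1})+O(\varepsilon),\qquad T_r^X\xi=\bar g(t_{n-1})+O(\varepsilon).
$$
Thus $T_r^X\xi-\hat E\mathcal T_\le^X\xi=O(\varepsilon)$. The contraction $e^{h_n\mathcal D_X}$ commutes with all these operators. By (3.13), the end point $\gamma$ of the L-step satisfies $\gamma_>-\hat E\gamma_\le=O(\varepsilon)$. Now (F1) gives $E_n=\hat E+O(\varepsilon)$. Therefore
$$
z_>(t_n)-g_>(t_n)=\hat E\mathcal T_\le\rho(t_n)-T_r\rho(t_n)+O(\varepsilon),
$$
and (5.1) completes the proof. ∎

**Remark 5.2.** By orthogonality,
$$
\|\pi_{t-h}(\partial_x)\rho(t)\|^2=\|\pi_t(\partial_x)\rho(t)\|^2+\|(\pi_{t-h}-\pi_t)(\partial_x)\rho(t)\|^2 .
$$
Hence the term $h^2$ in Corollary 4.3 is sharp whenever $\frac d{dt}\pi_t\ne0$.

The $P_N$ method has the same rank, but its error is at least $\|f_>\|=\varepsilon^r(\kappa_r\|\partial_x^r\rho\|+O(\varepsilon))$. The ratio $\|\pi_t(\partial_x)\rho\|/\|\partial_x^r\rho\|$ is at most one. It tends to zero as $\rho$ approaches, in $H^r$, a trigonometric polynomial with exactly $r$ nonzero Fourier coefficients.

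### 5.2. Arbitrary rank

The rank may exceed what assumptions (a) and (b) support. The additional basis functions are then uncontrolled and may oscillate rapidly. For long steps, they do not affect the error bounds.

**Theorem 5.3 (AP for GAP at arbitrary rank).** *Consider the model problem with the standard start and any rank $r\ge N+1$. Assume (a) and (b), and let $h_n\ge\tau_\varepsilon$ for all $n$. Then (4.1) holds for small $\varepsilon$, however the spaces in Algorithm 2.1 are completed.*

*In particular, for every $r\ge2$ and steps $h_n\ge\tau_\varepsilon$, the single condition $P_{X_0}\partial_x\rho^{\rm in}\ne0$ implies, for small $\varepsilon$ and $n\ge1$,*
$$
\|y^n-f(t_n)\|\le C\varepsilon^2,\qquad\|y^n-\rho(t_n)\|\le C\varepsilon .
$$

*Proof.* We verify case (II) of Lemma 3.4 by induction, with $M=M_0$. For $n=1$, this is Lemma 3.5.

Assume it up to $t_n$, and let $A=P_{X_n}\partial_x|_{X_n}$. Let $X'\subset X_n$ be the spectral subspace of $A$ associated with the eigenvalues of modulus at most $a$, and put $\chi=P_{X'}$. On $X_n$, the projection $\chi$ commutes with $A$. Thus $\chi\ell$ solves the reduced equation on $X'$, whose derivative matrix has norm at most $a$. At time $t_n$, (3.11) gives
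$$
\|(I-\chi)z_\le\|\le a^{-1}\|Az_\le\|\le\bar b/a\le\nu/8 .
$$
Applying $\chi$ to (3.12) and using induction on $m$ gives $\mathcal T_\le^{X'}\chi z_0=\chi z_\le+O_*(\varepsilon^2)$. Hence $s_{\min}(\mathcal T_\le^{X'}\chi z_0)\ge\nu/4$ for small $\varepsilon$.

By Lemma 3.5, the angular range of $\chi\ell(h_{n+1})$ contains a space $\mathcal V(E_{n+1})$ with $\|E_{n+1}\|\le M_0$. This range is contained in that of $\ell(h_{n+1})$, and hence in $V_{n+1}$. The induction is complete, and (3.7) gives (4.1).

For the last statement, take $N=1$. The condition implies that $\rho^{\rm in}$ is nonconstant, so (a) holds. By skew-symmetry, $P_{X_0}\partial_x\rho^{\rm in}$ is orthogonal to $\rho^{\rm in}$, so (b) holds as well. The bound against $\rho$ follows from Lemma 3.3. ∎

**Remark 5.4.** All results concern exact substeps on a periodic domain, with continuous space and angle variables. The constants and the threshold $\varepsilon_0$ depend on $N$ and on the nondegeneracy constant $\nu$. We make no claim about the kinetic regime $\varepsilon\approx1$, about boundary layers, or about ranks between $r_N$ and $r_{N+1}$ when $d\ge2$.
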